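# How Far Can R-MAX Be Improved? Nearly Tight Bounds on Exploration in Games with Deterministic Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

R-MAX may pay once for every entry of the game it is learning. In a fixed-sum stochastic game with deterministic transitions, $N$ states, $k$ actions per player and bias span at most $H$, this gives a total loss of $O(HNk^2)$ relative to the safety level, once the planner is adapted to the span bound. We show that the best possible loss over $t$ steps is

$$H\cdot\min\{(Nk)^{3/2},\,Nk^2\},$$

up to a factor $O(\ln^3(NkHt))$, whenever $N\ge6$, $k\ge160$, $1\le H\le N$ and $t\ge HN^2k^3$. In this range: (1) If $N\ge k$, the R-MAX bound is optimal up to a constant, even for an agent that is told the value of the game. (2) If $N\ln^6(NkHt)$ is small compared with $k$, a new algorithm improves on that bound. The algorithm uses the horizon, and we do not claim that it is computationally efficient. (3) In the latter case the optimal loss grows faster than linearly with the number of states, which does not happen in deterministic MDPs.

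**Keywords:** Reinforcement Learning, Stochastic Games, Lower Bounds, Exploration, Safety Level

## 1. Introduction

The R-MAX algorithm of Brafman and Tennenholtz (2002) extended the polynomial guarantees of Kearns and Singh (1998) from Markov decision processes (MDPs) to fixed-sum stochastic games. Its analysis combines two costs. The first is statistical: an entry must be sampled many times before it is known. The second is the cost of exploration itself: each of the $Nk^2$ entries may have to become known, at a loss. When transitions are deterministic, one sample suffices and only the second cost remains. This paper asks how much of it is necessary.

For deterministic MDPs, a payment for every state-action pair is unavoidable in the worst case (see, e.g., Wen and Van Roy, 2017). The argument does not carry over to games. The agent need not find an equilibrium or learn the model, since it only has to earn its safety level. Moreover, a stationary policy has only $Nk$ parameters, and a good mixed action must work against all columns. What is learned against one column should therefore help against the others.

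We show that the adversary can use additional states to take this help away. It makes the agent search many states for one good action. It then slightly raises the reward for entering the states where the search failed, and slightly lowers the rewards inside them. All earlier observations become useless, and the search starts again. Each repetition uses up only two states and a block of columns. The resulting loss is $\Omega(H\min\{(Nk)^{3/2},Nk^2\})$, and it is incurred within polynomially many steps (Theorem 3, for $N\ge6$, $k\ge160$ and $1\le H\le N$). We also give an algorithm that matches this bound up to logarithmic factors (Theorem 7).

Most later work on learning against an arbitrary adversary concerns the statistical cost, and its bounds grow as a power of the horizon (Wei et al., 2017; O'Donoghue et al., 2021; Tian et al., 2021). Liu et al. (2026) obtain square-root regret in episodic games with no dependence on the number of adversary actions. For single matrix games, Maiti et al. (2023) and Zhang (2026) obtain polylogarithmic regret, with constants that depend on the matrix. For deterministic games and long horizons, the best published worst-case bound that we know of is still the count of entries given by R-MAX. We know of no earlier lower bound that matches it.

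Our algorithm uses several existing ideas. Like Liu et al. (2026), it maintains a set of candidate value functions. It cuts this set at balanced points, as Chen et al. (2024) and Haslebacher et al. (2025) do to find fixed points of contractions. Within a state it follows a barrier-regularized leader (Abernethy et al., 2008), with a correction for small probabilities in the spirit of Agarwal et al. (2017) and Lee et al. (2020). A joint logarithmic objective over row probabilities and column slacks of an optimistically completed matrix appears in Zhang (2026). The step that gives the right power of $N$ is a way to restore balance after a cut while restarting few states on average. Its graded thresholds are modeled on the sparse tables of Itai et al. (1981).

Section 2 defines the problem. Section 3 describes the hard games, and Section 4 proves the lower bound. Section 5 describes the algorithm, and Section 6 analyzes it. Section 7 concludes.

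## 2. Preliminaries

We first fix the model, and then the benchmark against which loss is measured.

### 2.1 Stochastic Games

A game has $N$ states. At state $s$ the agent chooses a row $i$ and the adversary simultaneously chooses a column $j$, both from $\{1,\dots,k\}$. The agent receives $R(s,i,j)\in[0,1]$, and the next state is drawn from $P(\cdot\mid s,i,j)$. We call $(s,i,j)$ an *entry*. The agent observes states, rewards and both actions. The adversary may know the game, the agent's policy and the history.

For $f\in\mathbb R^N$, define the matrix

$$Q^f_s(i,j)=R(s,i,j)+\sum_{s'}P(s'\mid s,i,j)f(s')-f(s).$$

We write $\operatorname{val}$ for the maximin value of a matrix in mixed actions.

**Definition 1** *For $H\ge1$, the* safety level with span $H$ *is*
$$g_H=\max_{f\in[0,H]^N}\ \min_s\ \operatorname{val}Q^f_s .$$

We have $0\le g_H\le1$. An informed agent that plays optimally in the matrices $Q_s^f$ earns at least $ng_H-H$ in expectation over any $n$ steps, because the terms in $f$ telescope. If the average-reward optimality equation has a solution of span at most $H$, then $g_H$ is the long-run value. Bartlett and Tewari (2009) use this parameter for MDPs.

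The definition also covers the benchmark used for R-MAX. Let $V_n$ be the $n$-step value, and suppose that $V_T\ge T\gamma\ge0$ at every state. Then $f=\max_{0\le n<T}(V_n-n\gamma)$ lies in $[0,T]^N$, and

$$\operatorname{val}Q_s^f+f(s)\ge\max_{0\le n<T}\big(V_{n+1}(s)-n\gamma\big)\ge\gamma+f(s).$$

Hence $g_T\ge U-\epsilon$ whenever some policy of value $U$ has $\epsilon$-return mixing time at most $T$.

### 2.2 Assumptions, Complexity and Optimality

Our upper bounds assume *exact feedback*: playing an entry reveals its reward and its transition distribution. This holds when transitions are deterministic, and also when they are known in advance. Our lower bound uses deterministic games only. An entry is *known* once it has been played.

The *loss* over $t$ steps is $tg_H-\mathbb E\sum_{\tau\le t}R_\tau$, where $R_\tau$ is the reward at step $\tau$. The agent is given $N,k,H$ and $t$.

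In this setting R-MAX takes the following form. Its model has an extra absorbing state with reward 1. Every unknown entry pays 1 and leads to that state. The agent finds a maximizer $f$ of Definition 1 for the model, plays optimally in the model's matrices $Q^f_s$, and recomputes when an entry becomes known.

**Proposition 2** *Under exact feedback, this form of R-MAX has loss at most $(H+1)(Nk^2+1)$ for every $t$.*

**Proof** Extend a maximizer for the real game by giving the extra state the value $H$. This shows that the model's safety level is at least $g_H$. So at each step, the model's reward plus the model's increment of $f$ has conditional expectation at least $g_H$. The model and the game agree except at the at most $Nk^2$ steps that play an unknown entry, where the reward is overstated by at most 1. These steps divide time into at most $Nk^2+1$ stretches. In each stretch the model's increments sum to at most $H$. ∎

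## 3. The Hard Games

Let $N\ge6$, $k\ge160$ and $1\le H\le N$. Set

$$L=\min\{\lfloor N/6\rfloor,\lfloor k/32\rfloor\},\qquad G=\lfloor N/(6L)\rfloor .$$

Let $d$ be the largest multiple of 4 with $d^2\le k/(2L)$. Then $d\ge4$. Put

$$q=d^2,\qquad W=H/16,\qquad u=1/(4kH),\qquad \kappa=2uW .$$

Note that $L\kappa\le\min\{1/2,W/2\}$. The value of the game will be $1/2$, and we call a reward minus $1/2$ its *excess*.

There are $G$ groups of states, each with $L$ *gates* and $2L$ *sites*. All $GL$ gates are arranged in one cycle. Play starts at the first gate, called *home*.

**Corridors.** Two paths of $\lfloor4W\rfloor$ states lead home, regardless of the actions played. One pays 1 at each step and the other pays 0. Any $a\in[-2W,2W]$ equals $\pm\lfloor2|a|\rfloor/2$ plus a remainder of absolute value less than $1/2$. An entry can therefore deliver total excess $a$ and return home: it pays the remainder as its own excess and enters a corridor at depth $\lfloor2|a|\rfloor$, where depth zero is home. We say that such an entry *delivers* $a$.

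**Sites.** A site has $q$ *hedge* rows and $k-q$ *risky* rows. Its columns form $L$ blocks of $q$ columns, and any remaining columns copy the first. In column $j$ of block $p$, a row delivers

$$W\,(\xi_j-u/d)-p\kappa, \tag{1}$$

where $\xi\in[-1,1]^q$ is the row's *pattern* in that block. Hedge row $i$ always has the pattern $\xi_j=\mathbf 1[i=j]-1/q$, whose mean is zero.

The risky patterns are random. Independently in each group, do the following for $p=1,\dots,L$.

- Call the $L$ lowest-numbered sites that have not been retired the *offered* sites. An *arm* is a risky row of an offered site. Choose one of the $n=L(k-q)$ arms uniformly, and call it *good*.
- For each risky row of each unretired site, draw its pattern in block $p$ independently and uniformly from the vectors in $\{-1,1\}^q$ with a prescribed sum. The sum is $d$ for the good arm and $-d$ for all other rows.
- *Retire* the site of the good arm. Its later blocks are exact copies of block $p$, including the term $-p\kappa$.

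**Gates.** At gate $p$ of a group, the first column *passes*: it pays $1/2$ and moves to the next gate of the cycle. Every other column *opens* the gate. The reward is then $1/2+p\kappa$, and the agent's row selects which of the $L$ sites offered at stage $p$ comes next. Each of these sites is selected by some row.

The construction uses at most $3GL+8W\le N$ states. Any remaining states pay $1/2$ and lead home. Once the patterns are drawn, all rewards and transitions are deterministic.

## 4. The Lower Bound

This section proves the following theorem.

**Theorem 3** *There is an absolute constant $c>0$ with the following property. Let $N\ge6$, $k\ge160$, $1\le H\le N$ and $t\ge HN^2k^3$. For every agent policy there are a deterministic game with $g_H=1/2$ and an adversary such that the loss over $t$ steps is at least*
$$c\,H\min\{(Nk)^{3/2},\,Nk^2\}.$$

We first show that an informed agent can secure $1/2$. The point is that a good arm needs only probability $u$, so the extra $\kappa$ paid by earlier blocks covers whatever that row does in them. This is why earlier blocks can be independent of the next good arm. We then show that the agent pays for a complete search at each gate.

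**Lemma 4** *Every game constructed in Section 3 has $g_H=1/2$.*

**Proof** The adversary can pass forever, so $g_H\le1/2$. For the other direction, define $f$ as follows:

- $f=0$ at gates and unused states;
- at a corridor state, $f$ is the total excess remaining on the way home;
- $f=-p\kappa$ at a site retired at stage $p$, and $f=-2W$ at all other sites.

These values lie in $[-2W,2W]$, so a shift puts $f$ in $[0,H]^N$. We check that $\operatorname{val}Q^f_s\ge1/2$ at every state.

This is immediate at corridor states and unused states. At gate $p$, the row that selects the site retired at stage $p$ has $Q^f_s=1/2$ in every column. At a site $s$, we need a mixed action that delivers at least $f(s)$ against every column. The amounts (1) lie in $[-2W,2W]$, so any action works at a site that is never retired.

Consider a site retired at stage $p$, and let $\xi$ be its good pattern, which has mean $1/d$. Give probability $u$ to the good arm, and give hedge row $j$ probability

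$$\frac{1-u}{q}-u\Big(\xi_j-\frac1d\Big).$$

These numbers sum to $1-u$, and they are nonnegative because $u\le1/(4q)$. Let $\xi'$ be the pattern of the same risky row in a block $p'\le p$. Against column $j$ of that block, the mixture delivers

$$Wu(\xi'_j-\xi_j)-p'\kappa .$$

For $p'=p$ this equals $-p\kappa$. For $p'<p$ it is at least $-\kappa-p'\kappa\ge-p\kappa$. All other columns are copies of these. ∎

Let $m=q/16$, which is a positive integer.

**Lemma 5** *Observe a random risky pattern at $m$ independent uniform columns, recording the columns and the signs. The laws of the record for sum $-d$ and for sum $d$ are at total variation distance at most $2/5$.*

**Proof** We apply the chain rule for relative entropy. The columns have the same law in both cases, and a repeated column contributes nothing. Suppose that $r<m$ distinct columns have been seen, $y$ of them with sign $+1$. A new column has sign $+1$ with probability

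$$\pi_\pm=\frac{(q\pm d)/2-y}{q-r}.$$

Since $d\le q/4$ and $r\le q/16$, we have $7/16\le\pi_+\le2/3$. The contribution of this observation is at most

$$\frac{(\pi_+-\pi_-)^2}{\pi_+(1-\pi_+)}\le\frac92\Big(\frac{16}{15}\Big)^2\frac1q=\frac{5.12}{q}.$$

The total is at most $0.32$, and Pinsker's inequality gives the claim. ∎

We now define the adversary. It devotes one *phase* to each gate, taking the gates of each group in order. The phase of gate $p$ consists of *trips*. In a trip the adversary passes until that gate is reached, opens it, and plays a uniformly random column of block $p$ at the selected site. Play then returns home. A trip in which the agent plays an arm is a *pull* of that arm. The phase ends as soon as one of the following holds:

1. there have been at least $nm/(8u)$ trips;
2. there have been at least $nm/8$ pulls;
3. the good arm has been pulled $m$ times.

After the last phase the adversary passes forever.

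**Lemma 6** *Averaged over the construction, the expected total excess in each phase is at most $-Wdn/640$.*

**Proof** The terms $\pm p\kappa$ cancel within a trip. Given the game, the past and the agent's row, the column is uniform. The conditional expected excess of the trip is therefore $W$ times the mean of the row's pattern, minus $Wu/d$. The number of trips is bounded, so the expected excess of the phase is

$$-\frac Wd\,\mathbb E\big[u\cdot\#\text{trips}+\#\text{pulls}-2\cdot\#\text{good pulls}\big]. \tag{2}$$

We claim that rule 1 or rule 2 holds at the end of the phase with probability at least $2/5$. As in bandit lower bounds (Auer et al., 2002), we compare with an experiment that has no good arm.

Condition on the draws and the history of all earlier phases. This fixes the offered sites. Block $p$ of this group has not been played, so the good arm and the patterns of stage $p$ retain their original law. Draw in advance, for each arm, the independent uniform columns that it will meet at its successive pulls, and do the same for the hedge rows. This does not change the law of play. Each arm now has a tape of columns and signs.

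In the *null experiment*, every arm has a pattern of sum $-d$, and only rules 1 and 2 are used. At most $n/8+1\le n/5$ arms are pulled $m$ or more times, where we use $n\ge k/2\ge80$. The index of the good arm is independent of this experiment. It is therefore among these arms with probability at most $1/5$.

Couple the real phase with the null experiment by using the same agent randomness and the same tapes, except for the tape of the good arm. By Lemma 5, its first $m$ items can be made to agree with probability at least $3/5$. So with probability at least $2/5$ they agree, and the null experiment pulls that arm fewer than $m$ times. On this event the two experiments coincide, which proves the claim.

The good arm is never pulled more than $m$ times. Hence the expectation in (2) is at least

$$\frac25\cdot\frac{nm}8-2m\ge\frac{nm}{40}.$$

Substituting $m=d^2/16$ completes the proof. ∎

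**Proof of Theorem 3** Since $nm\le Lkq/16\le k^2/32$, a phase has at most $\lceil nm/(8u)\rceil\le Hk^3$ trips. A trip takes at most $N$ steps, and there are at most $N$ phases. All phases therefore end by step $t$, and later steps have zero excess.

By Lemmas 4 and 6, the loss averaged over the construction is at least $GL\cdot Wdn/640$. We have

$$GL\ge\frac N{12},\qquad n\ge\frac{Lk}2,\qquad d\ge\sqrt{\frac{k}{8L}},\qquad L\ge\frac{\min\{N,k\}}{64}.$$

The average loss is thus at least $cHNk^{3/2}\sqrt{\min\{N,k\}}$ for an absolute constant $c>0$. Some game in the construction has at least the average loss. ∎

## 5. The SECTOR Algorithm

The algorithm guesses a target reward $g$ and a vector $h\in\mathbb R^N$. At each state $s$, a local learner tries to earn $g$ in the matrix $Q^h_s$. If it finds that this is impossible, it rules out the whole *sector*

$$S_s(h)=\{f\in\mathbb R^N:\ f(s')-f(s)\le h(s')-h(s)\ \text{ for all }s'\},$$

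because $Q_s^f\le Q_s^h$ for every $f$ in this set.

A vector $f$ lies in $S_s(h)$ exactly when $s$ maximizes $f-h$. So the $N$ sectors cover $\mathbb R^N$ and overlap only in null sets. Given a set $C\subseteq[0,H+1]^N$ of candidates with positive volume, let $v_s(h)=\operatorname{vol}(C\cap S_s(h))$. We call $h$ *balanced* if $v_s(h)=\operatorname{vol}(C)/N$ for all $s$. For $0<\theta\le\operatorname{vol}(C)/N$, let $h^\theta$ be the coordinatewise greatest vector $h'\le h$ with $v_s(h')\ge\theta$ for all $s$. Lemma 8 shows that these vectors exist.

An *attempt* is a period with a fixed target, and it is divided into *epochs*. A *run* is the lifetime of one local learner at one state. The *rounds* of a run, indexed by $r$, are its visits to that state. Known entries are never forgotten.

**Input:** $N,k,H$ and $t\ge2$. Put $\ell=\ln(2NkHt)$ and $\alpha=\ell^3\sqrt{N/k}$. If $\alpha>1$, use R-MAX. Otherwise set

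$$D=2H+6,\quad B=\frac{6\ell}\alpha,\quad \eta=\frac1{2B},\quad J=\lceil\log_2N\rceil+1,\quad \Lambda=\frac{6000\,DN^2k\ell^5}\alpha .$$

**Initialize:** Mark all entries unknown. Set $\bar g=1$ and $\Delta=1$.

**Repeat:** Start an attempt with target $g=\bar g-\Delta$ and $C=[0,H+1]^N$, and begin an epoch. At each step, perform *Test*, *Act*, and *Observe and update*. If the attempt lasts $\lceil2\Lambda/\Delta\rceil$ steps, it is *completed*, and we halve $\Delta$. If it *fails* with $g>0$, set $\bar g=g$ and double $\Delta$. If it fails with $g\le0$, give up and play arbitrarily from then on.

- **Begin an epoch.** Set $V=\operatorname{vol}(C)$ and $\mu=V/(2N)$. Choose a balanced $h$, and start a new run at every state. A new run has the linear function $\Gamma_0=0$ and numbers $\rho_{0,i}=0$ for all rows $i$.

- **Test.** Suppose that the run at the current state $s$ is in round $r$. Let $A_r=(Q^h_s-g)/D$, and let $\hat A_r$ be $A_r$ with all unknown entries replaced by $1/2$. Write $A_{r,j}$ and $\hat A_{r,j}$ for their columns. Let $K_r$ be the set of mixed actions $z$ with $z_i\ge1/(kt)$ for all $i$ and $z\cdot\hat A_{r,j}\ge0$ for all $j$. If no $z\in K_r$ satisfies $\Gamma_{r-1}(z)\ge0$, the run *objects*. In that case, cut and repair, and test again unless the attempt has failed.

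- **Cut and repair.** Remove $S_s(h)$ from $C$. If $\operatorname{vol}(C)<t^{-N}$, the attempt fails. Otherwise, if $\operatorname{vol}(C)<V/2$, begin an epoch. Otherwise, *repair* $h$ as follows. For $a=0,\dots,J$, put
$$\theta_a=\frac\mu2\Big(1+\frac aJ\Big),\qquad X_a=\{s':h^{\theta_a}(s')<h(s')\}.$$
Choose $a<J$ with $|X_{a+1}|\le2|X_a|$. Replace $h$ by $h^{\theta_{a+1}}$, and start new runs at the states of $X_{a+1}$ only.

- **Act.** Draw row $i_r$ from the mixed action $x_r$ that maximizes $\Gamma_{r-1}+\Psi_r/\eta$ over $K_r$, where
$$\Psi_r(z)=\sum_i\ln z_i+\sum_j\ln\big(1/t+z\cdot\hat A_{r,j}\big).$$

- **Observe and update.** Let $j_r$ be the column played. Let $w_r$ be the probability that $x_r$ gave to the unknown entries of that column. Set
$$e_r=(\hat A_r-A_r)(i_r,j_r),\qquad I_r=\mathbf 1[x_r\cdot\hat A_{r,j_r}<w_r],\qquad \rho_{r,i}=\max\{\rho_{r-1,i},1/x_{r,i}\}.$$
Mark the entry known, and set $\Gamma_r=\Gamma_{r-1}+\gamma_r$, where
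$$\gamma_r(z)=I_r\Big(z\cdot\hat A_{r,j_r}-(1-\alpha)e_r\frac{z_{i_r}}{x_{r,i_r}}\Big)+B\sum_i(\rho_{r,i}-\rho_{r-1,i})z_i .$$

## 6. Optimality and Convergence

We now show that Theorem 3 is nearly tight.

**Theorem 7** *There is an absolute constant $c'$ such that, for all $N,k,H\ge1$ and $t\ge2$, in every game with exact feedback and against every adversary, SECTOR has loss at most*
$$c'H\min\{(Nk)^{3/2}\ln^3(2NkHt),\ Nk^2\}.$$

If $\alpha>1$, this is Proposition 2, so assume $\alpha\le1$. Up to logarithms and the factor $H$, the argument is as follows. An attempt starts about $N^2$ runs (Lemma 9). Each run costs about $k/\alpha$, and each newly known entry costs about $\alpha$ (Lemma 11). Attainable targets are unlikely to fail (Lemma 10), which makes the search for the target cheap. The total is $N^2k/\alpha+\alpha Nk^2$. The repair step matters because restarting every state after each cut could produce $N^3$ runs.

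Let $\Phi(h)=\sum_s(\mu-v_s(h))_+^2$, where $y_+=\max\{y,0\}$.

**Lemma 8** *A balanced vector exists. For $0<\theta\le\mu\le\operatorname{vol}(C)/N$, the vector $h^\theta$ exists, and:*

1. *if $h^\theta(s)<h(s)$, then $v_s(h^\theta)=\theta$;*
2. *if $\theta\le\theta'\le\mu$, then $h^{\theta'}=(h^\theta)^{\theta'}\le h^\theta$;*
3. *$\Phi(h)-\Phi(h^\theta)\ge\sum_s(\theta-v_s(h))_+^2$.*

**Proof** Each $v_s$ is continuous, nonincreasing in $h(s)$, nondecreasing in the other coordinates, and unchanged when a constant is added to $h$.

For the existence of a balanced vector we use convex minimization, as in Aurenhammer et al. (1998). The function

$$h\mapsto\int_C\max_s\big(f(s)-h(s)\big)\,df+\frac{\operatorname{vol}(C)}N\sum_sh(s)$$

is unchanged by adding constants, and it is at least $\operatorname{vol}(C)$ times the mean of $h$ minus its minimum. So it has a minimizer. Its partial derivatives are $\operatorname{vol}(C)/N-v_s(h)$, so the minimizer is balanced.

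Consider the closed set of vectors $h'\le h$ with $v_s(h')\ge\theta$ for all $s$. It contains a downward shift of a balanced vector. By monotonicity it is closed under coordinatewise maxima. An element with the largest coordinate sum is therefore its greatest element.

If claim 1 failed at $s$, we could raise coordinate $s$ slightly and stay in the set. Claim 2 holds because every vector that is feasible for $\theta'$ is feasible for $\theta$, and hence is at most $h^\theta$.

For claim 3, let $\varphi(v)=(\mu-v)_+^2$ and $\psi(v)=\varphi(v)-\varphi(\theta)-\varphi'(\theta)(v-\theta)$. The total volume is fixed, so the decrease of $\Phi$ equals the decrease of $\sum_s\psi(v_s)$. The function $\psi$ equals $(\theta-v)^2$ for $v\le\theta$ and is nondecreasing for $v\ge\theta$. A lowered state ends with $\psi=0$. Any other state has $\theta\le v_s(h^\theta)\le v_s(h)$. In both cases its term decreases by at least $(\theta-v_s(h))_+^2$. ∎

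**Lemma 9** *The repair step is well defined, and an attempt starts at most $120N^2\ell^3$ runs. Within a run, $A_r$ and $\hat A_r$ have entries in $[-1/2,1/2]$ and are entrywise nonincreasing in $r$.*

**Proof** At a repair, $\operatorname{vol}(C)\ge V/2=N\mu$, so Lemma 8 applies. The objecting state has volume zero, so it belongs to $X_0$. The sets $X_a$ increase and $2^J>N$, so a suitable $a$ exists. Apply claim 3 first to $h$ and then to $h^{\theta_a}$. By claims 1 and 2, the repair lowers $\Phi$ by at least

$$|X_a|\Big(\frac\mu{2J}\Big)^2\ge\frac{|X_{a+1}|\,\mu^2}{8J^2}.$$

An epoch begins with $\Phi=0$, and a cut raises $\Phi$ by at most $\mu^2$. Before each cut, every sector has volume at least $\mu/2=V/(4N)$. An epoch therefore contains at most $2N$ repairs, and it starts at most $N+16NJ^2\le40N\ell^2$ runs. Here we used $J\le1.5\ell$. The volume halves from one epoch to the next, so there are at most $1+N\log_2((H+1)t)\le3N\ell$ epochs.

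Whenever a test is made, every sector meets $C$. Taking $f\in C\cap S_s(h)$ gives $h(s)-h(s')\le f(s)-f(s')\le H+1$. Also, $0<\bar g\le1$, and $\Delta$ is a power of two that is doubled only when $\Delta<\bar g$. Hence $\Delta\le1$ and $|g|\le1$. This gives the stated range of the entries.

During a run at $s$, the target and $h(s)$ are fixed, and the other coordinates of $h$ can only decrease. So $A_r$ is nonincreasing. The set of known entries only grows, so $\hat A_r$ is nonincreasing too. ∎

Put $g^\circ=g_H-(H+2)/t$.

**Lemma 10** *With probability at least $1-1/t$, no attempt with target $g\le g^\circ$ fails.*

**Proof** Fix a run, a row $i$, and a power of two $\rho\in[1,2kt]$. Define

$$Z_r=I_r\,\mathbf 1[i_r=i]\,\mathbf 1[1/x_{r,i}\le\rho]\,\frac{e_r}{\rho\,x_{r,i}}\in[0,1].$$

Its mean given the past and $j_r$ is $\bar Z_r=I_r\mathbf 1[1/x_{r,i}\le\rho]\,(\hat A_r-A_r)(i,j_r)/\rho$. The products $\prod_{r\le n}(1+\alpha Z_r)e^{-\alpha\bar Z_r}$ form a nonnegative supermartingale, and $\ln(1+\alpha Z_r)\ge\alpha(1-\alpha)Z_r$. By the maximal inequality, except with probability $e^{-3\ell}$,

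$$\sum_{r\le n}\big((1-\alpha)Z_r-\bar Z_r\big)\le\frac{3\ell}\alpha=\frac B2\qquad\text{for all }n.$$

At most $t$ runs play a round, and there are at most $2k^2t$ pairs $(i,\rho)$. So all these inequalities hold with probability at least $1-1/t$. Assume that they do.

For each $i$, use the power of two $\rho\in[\rho_{n,i},2\rho_{n,i})$. Multiply its inequality by $\rho z_i$ and sum over $i$. This shows that, for every mixed action $z$,

$$\Gamma_n(z)\ge\sum_{r\le n}I_r\,z\cdot A_{r,j_r}. \tag{3}$$

Let $f^*$ attain the maximum in Definition 1, and let $C^*=f^*+[0,1/t]^N$. Let $z_s^*$ mix an optimal action of $Q_s^{f^*}$ with the uniform action, giving the latter weight $1/t$. For every $f\in C^*$, the action $z_s^*$ earns at least $g^\circ$ against every column of $Q^f_s$.

Suppose that $g\le g^\circ$ and that $S_s(h)$ meets $C^*$ at a test in round $r$. Then $z_s^*\cdot A_{r,j}\ge0$ for all $j$. By Lemma 9, the same holds in all earlier rounds of the run. Hence $z^*_s\in K_r$, and (3) gives $\Gamma_{r-1}(z_s^*)\ge0$. The run does not object. Thus no point of $C^*$ is ever removed, and $\operatorname{vol}(C)\ge t^{-N}$ throughout the attempt. ∎

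Let $\nu_r$ indicate that round $r$ plays an unknown entry, and define

$$y_r=I_r(x_r\cdot\hat A_{r,j_r}-e_r)+2\alpha(\nu_r+w_r).$$

**Lemma 11** *In every run, on every sample path, $\sum_ry_r\ge-48k\ell^2/\alpha$.*

**Proof** Let $F_r=\Gamma_{r-1}+\Psi_r/\eta$ and $\omega(\lambda)=\lambda-1-\ln\lambda\ge0$. Fix a round, and write $\sigma_j(z)=1/t+z\cdot\hat A_{r,j}$. First-order optimality of $x_r$ gives, for $z\in K_r$,

$$F_r(z)\le F_r(x_r)-\frac1\eta\sum_i\omega\Big(\frac{z_i}{x_{r,i}}\Big)-\frac1\eta\sum_j\omega\Big(\frac{\sigma_j(z)}{\sigma_j(x_r)}\Big).$$

Put $b_{r,i}=(\rho_{r,i}-\rho_{r-1,i})x_{r,i}=1-\rho_{r-1,i}/\rho_{r,i}\in[0,1]$. Then

$$\gamma_r(z)-\gamma_r(x_r)=p_0\Big(\frac{\sigma_{j_r}(z)}{\sigma_{j_r}(x_r)}-1\Big)+\sum_{i=1}^kp_i\Big(\frac{z_i}{x_{r,i}}-1\Big),$$

where

$$p_0=I_r\sigma_{j_r}(x_r)\le w_r+1/t,\qquad p_i=Bb_{r,i}-\mathbf 1[i=i_r]\,I_r(1-\alpha)e_r .$$

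Each coefficient satisfies $\eta p\le1/2$. For such $p$,

$$\sup_{\lambda>0}\big(p(\lambda-1)-\omega(\lambda)/\eta\big)=\frac{-\eta p-\ln(1-\eta p)}\eta\le\eta p^2 .$$

Moreover,

$$\eta\sum_{i=0}^kp_i^2\le\frac B2\sum_ib_{r,i}+\eta\big(\nu_r+2w_r+2/t^2\big).$$

By Lemma 9, $K_{r+1}\subseteq K_r$, and $\Psi_{r+1}\le\Psi_r$ on $K_{r+1}$. Take $z=x_{r+1}$, and use $e_r\le\nu_r$ and $\eta\le\alpha/2$. We obtain

$$F_{r+1}(x_{r+1})-F_r(x_r)\le\gamma_r(x_r)+\eta\sum_{i=0}^kp_i^2\le y_r+\frac{3B}2\sum_ib_{r,i}+\frac1{t^2}. \tag{4}$$

Suppose that the run plays $n\ge1$ rounds. On $K_r$ we have $-2k\ell\le\Psi_r\le0$, so $F_1(x_1)\le0$. Round $n$ passed the test, so $F_n(x_n)\ge-2k\ell/\eta=-4Bk\ell$. For each row, $\sum_rb_{r,i}\le1+\ln(kt)\le2\ell$. Summing (4) over $r<n$ and using $y_n\ge-1$ gives

$$\sum_{r\le n}y_r\ge-7Bk\ell-2\ge-8Bk\ell=-48k\ell^2/\alpha .\qquad∎$$

**Proof of Theorem 7** If $g^\circ<0$, the loss is at most $H+2$. So assume $g^\circ\ge0$. Index all quantities by the global step $\tau$, and define the *score*

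$$Y_\tau=g_\tau+Dy_\tau-\big(h_\tau(s_{\tau+1})-h_\tau(s_\tau)\big),$$

where $g_\tau$ is the current target. If the algorithm has given up, set $Y_\tau=0$. The proof has three parts.

*1. Scores and rewards.* Condition on the past and on the column $j$. The mean of $I(x\cdot\hat A_j-e)$ is $I\,x\cdot A_j$. This is at most $x\cdot A_j$, because $I=0$ implies $x\cdot A_j\ge x\cdot\hat A_j-w\ge0$. Furthermore, $D\,x\cdot A_j$ is the mean of $R_\tau+h_\tau(s_{\tau+1})-h_\tau(s_\tau)-g_\tau$. Finally, $w_\tau$ is the mean of $\nu_\tau$, and $\sum_\tau\nu_\tau\le Nk^2$. Hence

$$\mathbb E\sum_\tau R_\tau\ge\mathbb E\sum_\tau Y_\tau-4\alpha DNk^2. \tag{5}$$

*2. One attempt.* Each change of $h$ starts at least one run. While $h$ is unchanged, its increments sum to at most $H+1$. By Lemmas 9 and 11, an attempt that plays $n$ steps has total score at least

$$ng-120N^2\ell^3\big(48Dk\ell^2/\alpha+H+1\big)\ge ng-\Lambda .$$

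*3. The sequence of targets.* Assume the event of Lemma 10. The algorithm then never gives up, and the gap $\zeta=\bar g-g^\circ$ is nonnegative and nonincreasing. Call $ng^\circ-\sum Y_\tau$ the *deficit* of an attempt with $n$ steps. By part 2, it is at most $\Lambda+n(\Delta-\zeta)$. Therefore:

- a failed attempt has $g>g^\circ$, and its deficit is at most $\Lambda$;
- a completed attempt with $\zeta\ge2\Delta$ has deficit at most $-\Lambda$;
- any other attempt has deficit at most $4\Lambda$, since $n\Delta\le3\Lambda$.

Between two completed attempts with the same $\Delta$ there is a failure with step size $\Delta/2$, which lowers $\zeta$ by $\Delta/2$. So for each $\Delta$, at most four completed attempts have $\zeta<2\Delta$. A completed attempt has $\Delta\ge2/t$, so there are at most $4\log_2t\le6\ell$ such attempts in all.

Since $\Delta$ starts at 1 and never exceeds 1, there are no more failures than completions. Charge each failure to a different completed attempt. Including one unfinished final attempt, the total deficit is at most $6\ell\cdot5\Lambda+4\Lambda\le34\ell\Lambda$.

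Outside the event of Lemma 10, we use $Y_\tau\ge-2D$. This case adds at most $3D$ to the expected deficit. Together with (5), the loss is at most

$$H+2+34\ell\Lambda+3D+4\alpha DNk^2=O\Big(\frac{HN^2k\ell^6}\alpha+\alpha HNk^2\Big).$$

With $\alpha=\ell^3\sqrt{N/k}$, this is $O(H(Nk)^{3/2}\ell^3)$. Since $\alpha\le1$, we also have $(Nk)^{3/2}\ell^3\le Nk^2$, which completes the proof. ∎

## 7. Conclusion

Within the parameter range of Theorem 3, the cost of exploring a deterministic game is $H\min\{(Nk)^{3/2},Nk^2\}$ up to logarithmic factors. When there are at least as many states as actions, the count of entries behind R-MAX is correct up to a constant. When there are far fewer states, it is too large by roughly $\sqrt{k/N}$ at polynomial horizons.

For an MDP, the proof of Proposition 2 gives a loss of $O(HNk)$. The extra factor of $\sqrt{k\min\{N,k\}}$ is therefore due to the adversary. It can make the same rows of the same state worth exploring many times, and the number of times grows with the size of the rest of the game.

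Deterministic games are a special case of the model of Brafman and Tennenholtz, so the lower bound applies to every algorithm for that model. The upper bound needs exact feedback. It also computes volumes in $N$ dimensions, and we do not know whether the same loss can be attained with polynomial computation. The logarithmic gap for $N<k$ remains open, as does the optimal loss for shorter horizons and for $H>N$.

## References

J. Abernethy, E. Hazan, and A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. In *COLT*, 2008.

A. Agarwal, H. Luo, B. Neyshabur, and R. E. Schapire. Corralling a band of bandit algorithms. In *COLT*, 2017.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

F. Aurenhammer, F. Hoffmann, and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 20:61–76, 1998.

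P. L. Bartlett and A. Tewari. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. In *UAI*, 2009.

R. I. Brafman and M. Tennenholtz. R-MAX – a general polynomial time algorithm for near-optimal reinforcement learning. *Journal of Machine Learning Research*, 3:213–231, 2002.

X. Chen, Y. Li, and M. Yannakakis. Computing a fixed point of contraction maps in polynomial queries. arXiv:2403.19911, 2024.

S. Haslebacher, J. Lill, P. Schnider, and S. Weber. Query-efficient fixpoints of $\ell_p$-contractions. arXiv:2503.16089, 2025.

A. Itai, A. G. Konheim, and M. Rodeh. A sparse table implementation of priority queues. In *ICALP*, 1981.

M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. In *ICML*, 1998.

C.-W. Lee, H. Luo, C.-Y. Wei, and M. Zhang. Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. In *NeurIPS*, 2020.

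J. Liu, H. Luo, L. J. Ratliff, and Z. Zhang. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649, 2026.

A. Maiti, K. Jamieson, and L. J. Ratliff. On the limitations and possibilities of Nash regret minimization in zero-sum matrix games under noisy feedback. arXiv:2306.13233, 2023.

B. O'Donoghue, T. Lattimore, and I. Osband. Matrix games with bandit feedback. In *UAI*, 2021.

Y. Tian, Y. Wang, T. Yu, and S. Sra. Online learning in unknown Markov games. In *ICML*, 2021.

C.-Y. Wei, Y.-T. Hong, and C.-J. Lu. Online reinforcement learning in stochastic games. In *NeurIPS*, 2017.

Z. Wen and B. Van Roy. Efficient reinforcement learning in deterministic systems with value function generalization. *Mathematics of Operations Research*, 42(3):762–782, 2017.

Y. Zhang. Polylogarithmic Nash regret in matrix games with bandit feedback. arXiv:2609.34812, 2026.
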